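# Lossless Rounding of Random Sketches to Row Selections for Least-Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketching pre-conditioners mix the rows of a data matrix at random. We ask whether keeping and rescaling the same number of rows can do as well, on each individual matrix and at finite size. We show that some such selection has its whole pre-conditioned spectrum between the extreme roots of the expected characteristic polynomial of the sketch. This holds for Gaussian, sparse and Haar embeddings, for the subsampled randomized Hadamard transform (SRHT), and for all strongly Rayleigh sampling schemes. The selection also inherits the combinatorial constraints of the sketch. The method of interlacing families attains one extreme root at a time, whereas our argument attains both with no loss. For the SRHT we obtain a deterministic selection with the convergence rate found by Lacotte and Pilanci, which improves on Batson–Spielman–Srivastava sparsification. Once the Gram matrix is known, this selection can be made online, with rows arriving in any order. We also obtain sparsifiers with prescribed quotas, and the exact value of the online sparsification game of Srivastava and Trevisan.

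## 1 Introduction

Let $A\in\mathbb R^{n\times d}$ have rank $d$ and rows $a_i^\top$, and consider the problem

$$x^*=\arg\min_x\Big\{f(x):=\tfrac12\|Ax-b\|^2\Big\}.\tag{1}$$

A sketch $S\in\mathbb R^{m\times n}$ replaces the Hessian $H=A^\top A$ by $H_S=A^\top S^\top SA$. This gives the pre-conditioned first-order methods

$$x_t\in x_0+H_S^{-1}\,\mathrm{span}\{\nabla f(x_0),\dots,\nabla f(x_{t-1})\}.\tag{2}$$

Their speed is governed by $C_S=U^\top S^\top SU$, where the columns of $U$ are an orthonormal basis of the range of $A$. If the spectrum of $C_S$ lies in $[\alpha,\beta]\subset(0,\infty)$, then Chebyshev iteration, which is of the form (2), satisfies

$$\|A(x_t-x^*)\|^2\le4\left(\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}\right)^{2t}\|A(x_0-x^*)\|^2.\tag{3}$$

Set $\gamma=d/n$, $\xi=m/n$ and $\rho=d/m$. Lacotte and Pilanci [LP20] optimized (2) in the limit of proportional dimensions. For Gaussian sketches, the limiting density of $C_S$ has edges $(1\pm\sqrt\rho)^2$ and the best rate is $\rho$. For the SRHT, the density is Wachter's [Wac80], and the edges and the rate are

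$$\lambda_h,\ \Lambda_h=\Big(\sqrt{(1-\gamma)\xi}\mp\sqrt{(1-\xi)\gamma}\Big)^2,\qquad \rho_h=\frac{1-\xi}{1-\gamma}\,\rho<\rho.\tag{4}$$

The Gaussian rate can be had without randomness or mixing. Call $w\in[0,\infty)^n$ a *selection of $m$ rows* if it has at most $m$ nonzero entries. It defines a sketch with $S^\top S=\mathrm{diag}(w)$, for which $C_S$ equals

$$C_w:=\sum_iw_iu_iu_i^\top,$$

where $u_i^\top$ are the rows of $U$. Batson, Spielman and Srivastava [BSS12] proved that for every $A$ and $m>d$, some $C_w$ has its spectrum between the Gaussian edges.

The SRHT is strictly faster than this guarantee, which raises three questions. Does mixing give it an advantage that no selection can recover? Is there a general rule that turns a sketch into an equally good selection, one matrix at a time? Can that selection be made as the rows arrive?

### 1.1 Background, notation and assumptions

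All our results are non-asymptotic, and $\gamma,\xi,\rho$ denote the exact ratios. We use the SRHT of [LP20]: a uniform permutation, independent signs, the normalized Walsh–Hadamard transform, and uniform subsampling. We condition it on having exactly $m$ rows.

We write $(m)_j=m(m-1)\cdots(m-j+1)$, and $e_j$ for the elementary symmetric polynomials. For $J\subseteq[n]$, the matrix $U_J$ consists of the rows indexed by $J$. A multi-affine polynomial is written $g=\sum_Jg_Jx^J$, and its *support* is $\{J:g_J\ne0\}$.

A real polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. In one variable this means real-rooted. We use three standard facts.

- **(S1)** Products, partial derivatives and substitutions $x_i\mapsto s+tx_i$, with $s$ real and $t\ge0$, take stable polynomials to stable polynomials or zero. The $e_j$ are stable. If $B_0$ is symmetric and $B_i\succeq0$, then $\det(B_0+\sum_ix_iB_i)$ is stable or zero. See [Wag11].
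- **(S2)** If $G(x,y)$ and $F(y,z)$ are stable, then $G(x,-\partial_y)F$ is stable or zero [BB10, Theorem 1.3].
- **(S3)** If $g$ is multi-affine and stable, then $\partial_ig\,\partial_jg\ge g\,\partial_i\partial_jg$ on $\mathbb R^n$ [Brä07, Theorem 5.6].

A random set $T\subseteq[n]$ is *strongly Rayleigh* if $\mathbb E\,x^T$ is stable.

### 1.2 Overview of the results

1. We introduce *stable sketches*, a class that covers the usual embeddings and allows dependence on the data. For every $A$, each stable sketch can be rounded to a selection whose spectrum lies between the extreme roots of $\mathbb E\det(zI-C_S)$ (Theorem 1). This is our main result.
2. For Gaussian sketches, the argument gives the exact value of the online sparsification game of [ST18] (Theorem 2). Block-diagonal sketches give sparsifiers that respect a quota in each group of rows, with the same leading constant as [BSS12] (Theorem 3).
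3. For the SRHT with $d<m<n-d$, the selection has its spectrum inside $(\lambda_h,\Lambda_h)$. The rate $\rho_h$ then holds for every $A$, $b$, $x_0$ and $t$ (Theorem 4).
4. Given $A^\top A$, this spectral bound is achieved by one deterministic pass in which each row receives its final weight on arrival (Theorem 5).

### 1.3 Other related work

Laguerre polynomials motivate the barrier argument of [BSS12], but the bound proved there is weaker than the ratio of their extreme roots. The averaging step that ends our Lemma 2.3 is borrowed from that paper.

Marcus, Spielman and Srivastava [MSS15a, MSS15b] introduced interlacing families, and Anari and Oveis Gharan [AO14] extended them to strongly Rayleigh measures. Our real-rootedness proofs follow theirs. These methods keep the weights fixed, and produce one outcome that is good at the upper end and possibly another that is good at the lower end. Two-sided bounds with fixed weights have been obtained from other polynomials, at a cost in the constants [KLS20, XZ26]. For uniformly random subsets, the Jacobi polynomial appears in [MSS22a]. Xie and Xu [XX19] use its smallest root to select unweighted rows, which is the closest earlier result to Theorem 4.

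Among recent works, Wang, Lau and Zhou [WLZ26] derandomize matrix concentration inequalities from free probability, and Friedland [Fri26] sparsifies under linear constraints on the weights. Our constraints concern the support instead. Epperly and Webber [EW26] prove that Haar embeddings are minimax among oblivious embeddings for sketch-and-solve. When $A^\top A$ is unknown, online selection needs an extra logarithmic factor in the number of rows [CMP16].

## 2 Rounding a sketch to a selection

Given a random sketch $S$, set $K=S^\top S$ and

$$g_S(x):=\mathbb E\det\big(I+\mathrm{diag}(x)K\big)=\sum_J\mathbb E[\det K_{J,J}]\,x^J.$$

We call $S$ a **stable sketch** if these expectations are finite, $g_S$ is stable, and $DKD$ has the same law as $K$ for every diagonal sign matrix $D$.

For any multi-affine $g$, define

$$\chi_g(z):=\sum_{|J|\le d}(-1)^{|J|}g_J\det(U_JU_J^\top)\,z^{d-|J|}.\tag{5}$$

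This is linear in $g$. By the Cauchy–Binet formula,

$$g=\prod_i(1+w_ix_i)\quad\Longrightarrow\quad\chi_g(z)=\det(zI-C_w).\tag{6}$$

The next two lemmas are proved in Appendix B.

**Lemma 2.1.** *If $g$ is multi-affine and stable with $g_\emptyset=1$, then $\chi_g$ is monic and real-rooted. For a stable sketch, $\mathbb E\det(zI-C_S)=\chi_{g_S}(z)$.*

**Lemma 2.2.** *The following sketches are stable.*

1. *Any sketch with independent symmetric columns of finite variance. Examples are Gaussian and sparse sign embeddings, and $S_0D$ with $S_0$ any fixed matrix and $D$ a diagonal matrix of independent uniform signs.*
2. *Sampling a strongly Rayleigh set of at most $m$ rows, with any fixed positive weights.*
3. *SRHT and Haar embeddings, for which $(g_S)_J=(m)_{|J|}/(n)_{|J|}$.*

**Theorem 1.** *Let $U$ be any real $n\times d$ matrix, and let $S$ be a stable sketch with $m$ rows. Let $z_{\min}$ and $z_{\max}$ be the extreme roots of $\mathbb E\det(zI-U^\top S^\top SU)$. Then there is a selection $w$ of $m$ rows such that*

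$$z_{\min}I\preceq\sum_iw_iu_iu_i^\top\preceq z_{\max}I.$$

*Moreover, with positive probability, the columns of $S$ indexed by $\{i:w_i>0\}$ are linearly independent.*

In view of (6), our strategy is to deform $g_S$ into a product, one variable at a time, without letting any root escape. The following lemma keeps both ends under control.

**Lemma 2.3.** *Let $p$ be a monic real polynomial of degree $d$. Let $q_1,\dots,q_k$ be real polynomials of degree less than $d$, whose coefficients of $z^{d-1}$ are nonnegative. Assume that*

- *$p-\theta q_\nu$ is real-rooted for every $\nu$ and every real $\theta$;*
- *all roots of $p-\sum_\nu q_\nu$ lie in $(\alpha,\beta)$.*

*Then, for $\theta\ge0$, all roots of $p-\theta q_\nu$ lie in $(\alpha,\beta)$ if and only if*

$$(-1)^d(p-\theta q_\nu)(\alpha)>0\quad\text{and}\quad(p-\theta q_\nu)(\beta)>0.\tag{7}$$

*Further, (7) holds for some $\nu$ and some $\theta\ge0$.*

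*Proof.* Let $r_1\le\dots\le r_d$ be the roots of $p$. Suppose $q_\nu\ne0$. The first assumption shows that $q_\nu/p$ takes no nonzero real value on the upper half-plane. By the open mapping theorem it takes no real value there, so its imaginary part has constant sign. Its poles are therefore simple, with residues of one sign. These residues sum to the coefficient of $z^{d-1}$ in $q_\nu$. Hence, for every $\nu$,

$$\frac{q_\nu(z)}{p(z)}=\sum_l\frac{c_{\nu l}}{z-r_l},\qquad c_{\nu l}\ge0.$$

If $q$ is a nonnegative combination of the $q_\nu$, it follows that $p-q=\det(zI-\mathrm{diag}(r)-vv^\top)$ for some real vector $v$. The roots $\mu_l$ of $p-q$ thus satisfy

$$r_1\le\mu_1\le r_2\le\dots\le r_d\le\mu_d.$$

Taking $q=\sum_\nu q_\nu$ shows that $r_d<\beta$, and that $r_l>\alpha$ for $l\ge2$. Now take $q=\theta q_\nu$. Only $\mu_1$ can be at most $\alpha$, and only $\mu_d$ can be at least $\beta$. This proves the equivalence with (7).

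If $r_1>\alpha$, we may take $\theta=0$. Otherwise, set

$$X_0=(-1)^{d-1}p(\alpha)\ge0,\quad X_\nu=(-1)^{d-1}q_\nu(\alpha),\quad Y_0=p(\beta)>0,\quad Y_\nu=q_\nu(\beta)\ge0.$$

Condition (7) reads $\theta X_\nu>X_0$ and $\theta Y_\nu<Y_0$. The second assumption gives $\sum_{\nu\ge1}X_\nu>X_0$ and $\sum_{\nu\ge1}Y_\nu<Y_0$. Hence $X_\nu Y_0>X_0Y_\nu\ge0$ for some $\nu$. Any $\theta$ strictly between $X_0/X_\nu$ and $Y_0/Y_\nu$ then works. ∎

Let $\mathcal G$ be the set of stable multi-affine polynomials with nonnegative coefficients and constant term $1$. The next lemma, proved in Appendix B.3, supplies one direction that drops a row and one that keeps it.

**Lemma 2.4.** *The support of any $g\in\mathcal G$ is closed under taking subsets. Suppose that $g_{\{i\}}>0$. Set $g^0=g|_{x_i=0}$, $h=\partial_ig/g_{\{i\}}$, and*

$$g^{\rm drop}_\theta=h+\theta(g^0-h),\qquad g^{\rm keep}_\theta=(1+\theta g_{\{i\}}x_i)\,h.\tag{8}$$

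*Then $g^0-h$ has nonnegative coefficients, and both polynomials in (8) are stable for every real $\theta$. For $\theta\ge0$, they belong to $\mathcal G$ and their supports lie in that of $g$.*

For a sampling scheme, conditioning on whether row $i$ is sampled picks one particular point on each of the two rays (8). Using the entire rays gives the extra freedom that controls the second end of the spectrum.

*Proof of Theorem 1.* Fix $\alpha<z_{\min}$ and $\beta>z_{\max}$. Starting from $g=g_S$, we process $i=1,\dots,n$. Before step $i$ we maintain three properties:

- $g\in\mathcal G$, and its support lies in that of $g_S$;
- $g$ is $\prod_{j<i}(1+w_jx_j)$ times a polynomial in $x_i,\dots,x_n$, with $w_j\ge0$;
- all roots of $\chi_g$ lie in $(\alpha,\beta)$.

If $g_{\{i\}}=0$, then $g$ does not involve $x_i$, by Lemma 2.4, and we set $w_i=0$. Otherwise, we have $g=h+(g^0-h)+g_{\{i\}}x_ih$. Hence $\chi_g=p-q_1-q_2$, where

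$$p=\chi_h,\qquad q_1=-\chi_{g^0-h},\qquad q_2=-g_{\{i\}}\chi_{x_ih}.$$

Both $g^0-h$ and $x_ih$ have nonnegative coefficients and no constant term. By (5), $q_1$ and $q_2$ have degree less than $d$ and nonnegative coefficients of $z^{d-1}$. The polynomials $p-\theta q_1$ and $p-\theta q_2$ are the images of (8) under (5). They are real-rooted for all real $\theta$, by Lemmas 2.4 and 2.1.

Lemma 2.3 now provides $\nu$ and $\theta\ge0$. If $\nu=1$, replace $g$ by $g_\theta^{\rm drop}$ and set $w_i=0$. If $\nu=2$, set $w_i=\theta g_{\{i\}}$ and replace $g$ by $g_\theta^{\rm keep}$. The factor $\prod_{j<i}(1+w_jx_j)$ is common to $g^0$ and $h$, so all three properties persist.

At the end, $g=\prod_i(1+w_ix_i)$, and (6) places the spectrum of $C_w$ in $(\alpha,\beta)$. The set $T=\{i:w_i>0\}$ is in the support of $g_S$, so $\det K_{T,T}>0$ with positive probability. In particular, $|T|\le m$.

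Finally, let $\alpha\uparrow z_{\min}$ and $\beta\downarrow z_{\max}$. We may give weight zero to zero rows, and the other weights satisfy $w_i\le\beta/\|u_i\|^2$. A subsequence with fixed support converges to the required selection. ∎

**Remark 1.** A selection is itself a stable sketch. So, for every $A$, the best condition number of a selection of $m$ rows *equals* the least ratio $z_{\max}/z_{\min}$ over all stable sketches with $m$ rows. The comparison is with these roots. For a general stable sketch, we do not claim that they describe a typical draw.

**Remark 2.** Theorem 1 applies outside least squares. In a $k$-regular graph with $k\ge2$, sample one of the two rows $\mathbf e_u\pm\mathbf e_v$ for each edge $uv$, independently and uniformly. The expected characteristic polynomial is the matching polynomial evaluated at $z-k$, and its roots lie in $[k-2\sqrt{k-1},\,k+2\sqrt{k-1}]$ (see [MSS15a]). Hence some signing has a weighted signed Laplacian with its entire spectrum in this interval. This is a weighted analogue of the Bilu–Linial conjecture, and does not imply the conjecture itself.

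### 2.1 The Gaussian case

From now on $U^\top U=I$, so that $\sum_{|J|=j}\det(U_JU_J^\top)=\binom dj$. For independent $\mathcal N(0,1/m)$ entries, Cauchy–Binet gives $(g_S)_J=(m)_{|J|}/m^{|J|}$. The expected characteristic polynomial is the rescaled Laguerre polynomial

$$L(z)=\sum_{j=0}^d(-1)^j\binom dj\frac{(m)_j}{m^j}z^{d-j}=\Big(1-\frac1m\partial_z\Big)^mz^d.$$

For $m>d$, its roots lie strictly between $(1-\sqrt\rho)^2$ and $(1+\sqrt\rho)^2$ (Appendix A.2). Theorem 1 therefore strictly improves the bound of [BSS12].

This improvement is exact in the game of Srivastava and Trevisan [ST18]. In each of $m\ge d$ rounds, an adversary presents vectors with $\sum_\nu v_\nu v_\nu^\top=I_d$. The player adds a nonnegative multiple of one $v_\nu v_\nu^\top$ to a running sum, and aims to minimize its final condition number. For $d$ a power of $4$, the proof of [ST18, Theorem 1.3] shows that the adversary can force at least the ratio of the extreme roots of $L$.

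**Theorem 2.** *The player can place the final spectrum in any open interval that contains the roots of $L$. Hence, for $d$ a power of $4$, the value of the game is exactly the ratio of the extreme roots of $L$.*

*Proof.* Let $\mathcal D=1-\partial_z/m$, which preserves real-rootedness by (S2). With current sum $M$ and $r$ rounds left, the player keeps the roots of $\mathcal D^r\det(zI-M)$ in the interval. Define $p$ and $q_\nu$ by

$$p-\theta q_\nu=\mathcal D^{r-1}\det\Big(zI-M-\frac\theta mv_\nu v_\nu^\top\Big).$$

The coefficient of $z^{d-1}$ in $q_\nu$ is $\|v_\nu\|^2/m$. Since $\sum_\nu v_\nu v_\nu^\top=I$, we have $p-\sum_\nu q_\nu=\mathcal D^r\det(zI-M)$. Lemma 2.3 gives the next move. ∎

The last assertion of Theorem 1 allows constraints on the selection. For instance, the rows may be held by several machines, each with its own budget.

**Theorem 3.** *Partition the rows into groups $I_j$ with integer quotas $m_j\ge1$. Suppose that $\sum_{i\in I_j}\|u_i\|^2\le\varepsilon m_j$ for every $j$, where $0<\varepsilon<1/2$. Then there is a selection with at most $m_j$ rows from each $I_j$ such that*

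$$\Big(1-2\sqrt{\varepsilon(1-\varepsilon)}\Big)I\preceq C_w\preceq(1+\sqrt\varepsilon)^2I.$$

*Proof.* We apply Theorem 1 to a block-diagonal Gaussian sketch. The root bounds are deferred to Appendix A.1. ∎

The rate in (3) is then $\varepsilon+O(\varepsilon^{3/2})$. If the quotas are proportional to the sums $\sum_{i\in I_j}\|u_i\|^2$, then $\varepsilon=d/m$. To leading order the quotas cost nothing relative to [BSS12], even when every $m_j$ equals $1$.

### 2.2 The SRHT case

By Lemmas 2.1 and 2.2, the expected characteristic polynomial of the SRHT does not depend on $A$. It is the Jacobi polynomial

$$P(z)=\sum_{j=0}^d(-1)^j\binom dj\frac{(m)_j}{(n)_j}z^{d-j}.\tag{9}$$

Haar embeddings give the same polynomial at every finite $n$. This is an instance of the signed-permutation quadrature of [MSS22b], and it relies on the permutation included in the SRHT of [LP20].

**Theorem 4.** *For every $A$ and $d\le m\le n$, there is a selection of $m$ rows whose spectrum lies between the extreme roots of $P$. If $d<m<n-d$, these roots lie in $(\lambda_h,\Lambda_h)$. In that case, Chebyshev iteration pre-conditioned by the selection satisfies*

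$$\|A(x_t-x^*)\|^2\le4\left(\frac{d(n-m)}{m(n-d)}\right)^t\|A(x_0-x^*)\|^2$$

*for all $b$, $x_0$ and $t$.*

*Proof.* The first claim is Theorem 1. The root bounds are proved in Appendix A.2, and the last claim follows from (3) and (4). ∎

**Remark 3.** If $d<m<n$ and $m\ge n-d$, the proof gives the interval $(\lambda_h,1]$. For $m>n-d$, every orthogonal sketch has the eigenvalue $1$ with multiplicity at least $m+d-n$. The limiting law then has an atom in addition to the density given in [LP20]. We do not claim the rate $\rho_h$ in that range.

#### 2.2.1 An online selection algorithm

For Gaussian and SRHT sketches, $g_S$ is symmetric in its variables. Both moves in (8) preserve symmetry in the unprocessed variables. As a result, the future rows matter only through their Gram matrix, which can be found by subtraction.

For matrices $M,N$ and a sequence $c=(c_l)$, define

$$\Psi[M,N,c](z):=\sum_lc_l\,[\zeta^l]\det(zH-M-\zeta N),$$

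where $[\zeta^l]$ extracts a coefficient.

> **Algorithm 1: Online rounding of the SRHT**
>
> **Input:** $H=A^\top A$, sizes $n$ and $m$, and an interval $(\alpha,\beta)$ containing the roots of $P$.
>
> Set $M=0$ and $N=H$. Set $c_l=(m)_l/(n)_l$ for $l\le m$, and $c_l=0$ for $l>m$.
>
> **For** $i=1,\dots,n$:
> 1. Read $a_i$ and set $N\leftarrow N-a_ia_i^\top$. If $c_1=0$, output $w_i=0$ and go to the next row.
> 2. Set $c^+_l=c_{l+1}/c_1$. Evaluate at $\alpha$ and $\beta$ the polynomials
> $$p=\Psi[M,N,c^+],\quad q_1=p-\Psi[M,N,c],\quad q_2=p-\Psi[M+c_1a_ia_i^\top,N,c^+].$$
> 3. Choose $\nu\in\{1,2\}$ and $\theta\ge0$ satisfying the two linear inequalities (7).
> 4. If $\nu=1$, output $w_i=0$ and set $c\leftarrow c^++\theta(c-c^+)$.
> 5. If $\nu=2$, output $w_i=\theta c_1$, and set $M\leftarrow M+w_ia_ia_i^\top$ and $c\leftarrow c^+$.

**Theorem 5.** *For every $A$ and every order of its rows, Algorithm 1 outputs a selection of $m$ rows with $\alpha H\prec\sum_iw_ia_ia_i^\top\prec\beta H$. It uses $O(d^3+m)$ real arithmetic operations per row and stores $O(d^2+m)$ numbers.*

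*Proof.* The algorithm carries out the proof of Theorem 1. The details are deferred to Appendix A.3. ∎

For $d<m<n-d$, one may take $(\alpha,\beta)=(\lambda_h,\Lambda_h)$. If $n$ is unknown, one may instead start from $c_l=(m)_l/m^l$ and use an interval containing the roots of $L$.

#### 2.2.2 Complexity analysis

Table 1 compares the guarantees.

**Table 1.** Bounds on the condition number of $C_w$ for $d<m<n-d$. The last column takes $\gamma=0.1$, $\xi=0.3$ and $n$ large.

| Method | Bound | Rows processed online | Example |
|---|---|---|---|
| [BSS12] | $\big(\frac{1+\sqrt\rho}{1-\sqrt\rho}\big)^2$ | no | 13.9 |
| [XX19], unit weights | $n^2\big(\sqrt{(m+1)(n-d)}-\sqrt{d(n-m-1)}\big)^{-2}$ | no | 15.4 |
| Algorithm 1 | $\big(\frac{1+\sqrt{\rho_h}}{1-\sqrt{\rho_h}}\big)^2$ | yes, given $H$ | 9.5 |

The algorithm of [BSS12] scans the rows $m$ times and uses $O(nmd^2)$ operations. Including the computation of $H$, Algorithm 1 scans them twice and uses $O(n(d^3+m))$ operations.

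Since it needs $H$, Algorithm 1 is a compression method, and is not a faster way to solve a single problem (1). Our operation counts assume exact arithmetic. For general stable sketches, and in Theorem 3, we prove existence only, because the sum (5) may be expensive to evaluate.

## References

- [AO14] N. Anari and S. Oveis Gharan. The Kadison–Singer problem for strongly Rayleigh measures and applications to asymmetric TSP. arXiv:1412.1143.
- [BSS12] J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.
- [BB10] J. Borcea and P. Brändén. Multivariate Pólya–Schur classification problems in the Weyl algebra. *Proc. London Math. Soc.* 101, 2010.
- [Brä07] P. Brändén. Polynomials with the half-plane property and matroid theory. *Adv. Math.* 216, 2007.
- [CMP16] M. Cohen, C. Musco and J. Pachocki. Online row sampling. *APPROX*, 2016.
- [EW26] E. Epperly and R. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.
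- [Fri26] O. Friedland. Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917.
- [KLS20] R. Kyng, K. Luh and Z. Song. Four deviations suffice for rank 1 matrices. *Adv. Math.* 375, 2020.
- [LP20] J. Lacotte and M. Pilanci. Optimal randomized first-order methods for least-squares problems. *ICML*, 2020. arXiv:2002.09488.
- [MSS15a] A. Marcus, D. Spielman and N. Srivastava. Interlacing families I. *Ann. of Math.* 182, 2015.
- [MSS15b] A. Marcus, D. Spielman and N. Srivastava. Interlacing families II. *Ann. of Math.* 182, 2015.
- [MSS22a] A. Marcus, D. Spielman and N. Srivastava. Interlacing families III. *Israel J. Math.* 247, 2022.
- [MSS22b] A. Marcus, D. Spielman and N. Srivastava. Finite free convolutions of polynomials. *Probab. Theory Related Fields* 182, 2022.
- [ST18] N. Srivastava and L. Trevisan. An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. *SODA*, 2018. arXiv:1707.06364.
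- [Wac80] K. Wachter. The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.* 8, 1980.
- [Wag11] D. Wagner. Multivariate stable polynomials: theory and applications. *Bull. Amer. Math. Soc.* 48, 2011.
- [WLZ26] R. Wang, L. C. Lau and H. Zhou. Derandomizing matrix concentration inequalities from free probability. arXiv:2601.08111.
- [XX19] J. Xie and Z. Xu. Subset selection for matrices with fixed blocks. arXiv:1903.06350.
- [XZ26] Z. Xu and X. Zhang. An improved upper bound for the Bilu–Linial conjecture via interlacing families. arXiv:2606.28797.

## A Proofs of main results

### A.1 Proof of Theorem 3

Let $S$ be block-diagonal, with an $m_j\times|I_j|$ block of independent $\mathcal N(0,1/m_j)$ entries for each group. It is stable by Lemma 2.2. A linearly independent set of its columns has at most $m_j$ members in $I_j$. By Theorem 1, it remains to bound the roots of $\chi(z)=\mathbb E\det(zI-C_S)$.

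The $m=\sum_jm_j$ rows of $SU$ are independent. Their covariances $B_r$ satisfy $\sum_rB_r=I$ and $\operatorname{tr}B_r\le\varepsilon$. Applying identity (12) below to each row gives

$$\chi(z)=\prod_r(1-\partial_{y_r})\det\Big(zI+\sum_ry_rB_r\Big)\Big|_{y=0}.$$

Under these conditions on the $B_r$, the largest root is at most $(1+\sqrt\varepsilon)^2$ [MSS15b, Theorem 5.1].

For the smallest root we adapt the barrier method of that paper. A change of variables gives

$$(-1)^d\chi(z)=\prod_r(1+\partial_{y_r})\det\Big(\sum_ry_rB_r\Big)\Big|_{y=-z\mathbf1}.\tag{10}$$

Fix $\delta\in(0,1)$ and set $\phi=\frac{1-\delta}{\delta(2-\delta)}$. Call a point $y$ *good* for a stable polynomial $F$ if $F>0$ on $y+[0,\infty)^m$ and $\partial_k\log F(y)\le\phi$ for all $k$.

**Claim.** If $y$ is good for $F$, then $y-\delta\mathbf e_r$ is good for $\widetilde F=(1+\partial_r)F$.

The polynomial $\widetilde F$ is stable by (S2). For $y'\ge y$, factor

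$$F(y'+t\mathbf e_r)=F(y')\prod_l(1+\tau_lt),\qquad\tau_l\ge0,$$

with the $\tau_l$ in decreasing order and padded with zeros.

Each $\tau_l$ is nonincreasing in each coordinate $y'_k$. For $k=r$, an increase by $s$ turns $\tau_l$ into $\tau_l/(1+s\tau_l)$. For $k\ne r$, we use the Helton–Vinnikov representation, as in the proof of [MSS15b, Lemma 5.7]. It states that a bivariate stable polynomial which is positive on $[0,\infty)^2$ is a positive multiple of $\det(I+tB+sB')$ with $B,B'\succeq0$. Apply this to $F(y'+t\mathbf e_r+s\mathbf e_k)$. The $\tau_l$ at $y'+s\mathbf e_k$ are then the eigenvalues of $B^{1/2}(I+sB')^{-1}B^{1/2}$, which are nonincreasing in $s$.

In particular, $\sum_l\tau_l\le\partial_r\log F(y)\le\phi$ for all $y'\ge y$. Since $\delta\phi<1$,

$$\frac{\widetilde F(y'-\delta\mathbf e_r)}{F(y')}=\Gamma(\tau):=\prod_l(1-\delta\tau_l)\cdot\Big(1+\sum_l\frac{\tau_l}{1-\delta\tau_l}\Big)>0.$$

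On the set $\{\tau\ge0,\ \sum_l\tau_l\le\phi\}$ we also have

$$\frac{\partial\Gamma}{\partial\tau_j}=\prod_{l\ne j}(1-\delta\tau_l)\cdot\Big(1-\delta-\sum_{l\ne j}\frac{\delta\tau_l}{1-\delta\tau_l}\Big)\ge0,$$

because the last sum is at most $\delta\phi/(1-\delta\phi)=1-\delta$. The ratio $\Gamma(\tau)$ is therefore nonincreasing in each $y'_k$. This gives $\partial_k\log\widetilde F(y-\delta\mathbf e_r)\le\partial_k\log F(y)\le\phi$, which proves the claim.

The point $(\varepsilon/\phi)\mathbf1$ is good for $\det(\sum_ry_rB_r)$. Apply the claim once for each $r$. By (10), $\chi$ has no root at or below $\delta-\varepsilon/\phi$. The choice $\delta=1-\sqrt{\varepsilon/(1-\varepsilon)}$ makes this number equal to $1-2\sqrt{\varepsilon(1-\varepsilon)}$. ∎

### A.2 Proof of Theorem 4

Assume $d<m<n$. The roots $z_l$ of $P$ are real. They lie in $(0,1]$, because $P=\mathbb E\det(zI-C_S)$ with $0\preceq C_S\preceq I$, and $P(0)\ne0$. Their mean is $m/n<1$.

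Let $\vartheta=d-z\partial_z$, so that $\vartheta z^{d-j}=jz^{d-j}$. The coefficients $p_j$ of $z^{d-j}$ in (9) satisfy $(j+1)(n-j)p_{j+1}=-(d-j)(m-j)p_j$. Equivalently,

$$(\vartheta-d)(\vartheta-m)P=z\,\vartheta(\vartheta-n-1)P.$$

Set $\psi=\vartheta P/P=\sum_lz_l/(z_l-z)$, so that $\vartheta^2P/P=\psi^2-z\psi'$. At every $z>0$ that is not a root, we obtain

$$(\psi-d)(\psi-m)-z\psi(\psi-n)=z\big((1-z)\psi\big)'=z\sum_l\frac{z_l(1-z_l)}{(z_l-z)^2}>0.\tag{11}$$

Define $R(s)=\dfrac{(s-d)(s-m)}{s(s-n)}$. If $z$ is a critical value of $R$, then the quadratic $(s-d)(s-m)-zs(s-n)$ has a double root in $s$. Its discriminant is

$$(zn-d-m)^2-4(1-z)dm=n^2(z-\lambda_h)(z-\Lambda_h).$$

Hence every critical value of $R$ is $\lambda_h$ or $\Lambda_h$.

*Lower edge.* Let $s$ maximize $R$ on $(d,m)$, so that $R(s)\ge\lambda_h$. On $(0,z_{\min})$, the function $\psi$ increases from $d$ to $+\infty$, so $\psi(z)=s$ at some point $z$ of this interval. Since $s(s-n)<0$, (11) gives $z>R(s)$. Thus $z_{\min}>\lambda_h$.

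*Upper edge.* Suppose $m+d<n$. Then $R(s)\to1$ from below as $s\to-\infty$, and $R(s)\to+\infty$ as $s\uparrow0$. So $R$ has a minimizer $s$ on $(-\infty,0)$, and $R(s)\le\Lambda_h$. On $(z_{\max},\infty)$, the function $\psi$ increases from $-\infty$ to $0$, so $\psi(z)=s$ at some point $z$ there. Now (11) gives $z<R(s)$, and thus $z_{\max}<\Lambda_h$. ∎

The same argument bounds the roots of $L$. Replace $z$ by $mz/n$ and let $n\to\infty$. The rescaled polynomial tends to $L$, and (11) becomes

$$(\psi-d)(\psi-m)+mz\psi=z\sum_l\frac{z_l}{(z_l-z)^2}>0.$$

At the points where $\psi=\pm\sqrt{dm}$, this gives $z_{\min}>(1-\sqrt\rho)^2$ and $z_{\max}<(1+\sqrt\rho)^2$.

### A.3 Proof of Theorem 5

We show by induction that, before row $i$, the polynomial in the proof of Theorem 1 is

$$g=\Pi\cdot\sum_lc_l\,e_l(x_i,\dots,x_n),\qquad\Pi=\prod_{j<i}(1+w_jx_j).$$

This holds for $i=1$ by Lemma 2.2. At step $i$ we have $g_{\{i\}}=c_1$. If $c_1=0$, then $g$ does not involve $x_i$ and nothing changes. Otherwise,

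$$g^0=\Pi\cdot\sum_lc_l\,e_l(x_{i+1},\dots,x_n),\qquad h=\Pi\cdot\sum_lc^+_l\,e_l(x_{i+1},\dots,x_n).$$

Steps 4 and 5 are therefore the two moves in (8).

After Step 1 we have $N=\sum_{j>i}a_ja_j^\top$ and $M=\sum_{j<i}w_ja_ja_j^\top$. Also,

$$\det\Big(zH-\sum_jy_ja_ja_j^\top\Big)=\det H\cdot\sum_{|J|\le d}(-1)^{|J|}y^J\det(U_JU_J^\top)z^{d-|J|}.$$

Take $y_j=w_j$ for $j<i$, $y_i\in\{0,c_1\}$, and $y_j=\zeta$ for $j>i$. Comparing with (5), the polynomials $p,q_1,q_2$ of Step 2 are those of Theorem 1 multiplied by $\det H>0$. By Lemma 2.3, Step 3 is feasible, and every feasible choice keeps the roots in $(\alpha,\beta)$. This proves correctness.

Each row requires the coefficients in $\zeta$ of four determinants of $d\times d$ pencils. Each can be found in $O(d^3)$ operations, by reducing the pencil to Hessenberg–triangular form and using the recurrence for Hessenberg determinants. Updating $c$ costs $O(m)$. The state consists of $H$, $M$, $N$ and $c_0,\dots,c_m$. ∎

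## B Proofs of intermediate results

### B.1 Proof of Lemma 2.1

The polynomial $F(y,z)=\det(zI+\sum_iy_iu_iu_i^\top)$ is stable by (S1). Its coefficient of $y^J$ is $z^{d-|J|}\det(U_JU_J^\top)$, so $\chi_g=g(-\partial_y)F|_{y=0}$. This polynomial is monic, and hence real-rooted by (S2) and (S1).

By Cauchy–Binet, the coefficient of $(-1)^jz^{d-j}$ in $\det(zI-U^\top KU)$ is

$$\sum_{|J|=|J'|=j}\det K_{J,J'}\,\det(U_{J'}U_J^\top).$$

Each term is integrable, since $|\det K_{J,J'}|^2\le\det K_{J,J}\det K_{J',J'}$. If $J\ne J'$, flipping the sign of one index in $J\setminus J'$ shows that $\mathbb E\det K_{J,J'}=0$. The remaining terms give $\chi_{g_S}$. ∎

### B.2 Proof of Lemma 2.2

Invariance under sign changes is immediate in all three cases, so we check stability.

1. For a square matrix $B$ and a random vector $s$ with $\mathbb E\,ss^\top=\Sigma$,
$$\mathbb E\det(B+xss^\top)=\det B+x\operatorname{tr}(\mathrm{adj}(B)\Sigma)=(1+x\partial_y)\det(B+y\Sigma)\big|_{y=0}.\tag{12}$$
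Apply this to each column $s_i$ of $S$, with covariance $\Sigma_i$. We get
$$g_S(x)=\mathbb E\det\Big(I_m+\sum_ix_is_is_i^\top\Big)=\prod_i(1+x_i\partial_{y_i})\det\Big(I_m+\sum_iy_i\Sigma_i\Big)\Big|_{y=0}.$$
The polynomial $\prod_i(1-x_iy_i)$ is stable, so $g_S$ is stable by (S2) and (S1).

2. With weights $v_i$ and sampled set $T$, we have $g_S(x)=\mathbb E\prod_{i\in T}(1+v_ix_i)$. This is stable by (S1).

3. Here $K$ is an orthogonal projection of rank $m$, so its principal minors of size $j$ sum to $\binom mj$. Its law is invariant under permutations of the coordinates, so each of these minors has mean $\binom mj/\binom nj=(m)_j/(n)_j$. Thus $g_S=e_m(1+x_1,\dots,1+x_n)/\binom nm$, which is stable by (S1). ∎

### B.3 Proof of Lemma 2.4

By (S3), $\partial_ig/g$ is nonincreasing in each variable on $[0,\infty)^n$. It is also nonnegative there, so $g_{\{i\}}=0$ forces $\partial_ig=0$. Consequently, if $g_J>0$ and $i\in J$, then $g_{\{i\}}>0$ and $\partial_ig/g_{\{i\}}\in\mathcal G$. Repeating this argument shows that every subset of $J$ is in the support.

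Next, let $i\notin J$ with $g_{J\cup\{i\}}>0$. Take a chain $\emptyset=J_0\subset\dots\subset J_r=J$ that adds one element at a time. Applying (S3) to $\partial^{J_l}g$ at the origin gives

$$\frac{g_{J_{l+1}\cup\{i\}}}{g_{J_{l+1}}}\le\frac{g_{J_l\cup\{i\}}}{g_{J_l}}.$$

Hence $g_{J\cup\{i\}}\le g_{\{i\}}g_J$, and this also holds trivially when the left side is zero. So $g^0-h$ has nonnegative coefficients.

The polynomial $h$ is stable by (S1), and so is $g_\theta^{\rm keep}$ for every real $\theta$. We have $g_0^{\rm drop}=h$, and for $\theta\ne0$,

$$g_\theta^{\rm drop}=\theta\cdot g\big|_{x_i=(1-\theta)/(\theta g_{\{i\}})}.$$

This has constant term $1$, so it is stable by (S1).

For $\theta\ge0$, both polynomials have nonnegative coefficients. Their supports lie in that of $g$, because the supports of $g^0$, $x_ih$ and $h$ all do. ∎
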